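# The Lifted Semidefinite Matching Relaxation Is Tight up to a Constant on Closed Surfaces with Finitely Many Symmetries

Claude

*Autonomous unpublished manuscript*

## Abstract

The lifted semidefinite (SDP) relaxation of quadratic matching is the accuracy benchmark for scalable methods such as DS++. In experiments on shapes it usually finds the global optimum, although on general metric spaces it has no multiplicative guarantee.

We prove guarantees for the squared distortion energy that persist as the sampling is refined. Let the target be a sufficiently fine uniform sample of a smooth closed connected surface with a finite isometry group. For every source dissimilarity matrix, the SDP value is within a constant factor of the optimum, and a permutation attaining this factor can be extracted from one row of the solution. The constant depends only on the surface and the uniformity of the sample.

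If the source is a noisy copy of the sample and the sample respects the symmetries, the relaxation is exact for errors up to a constant times the sample spacing. On surfaces with no symmetry it is exact under Gaussian noise up to a constant times the information-theoretic threshold. Finally, with no assumption on symmetries, the relaxation separates any two non-isometric closed connected surfaces. All results except the Gaussian one extend to higher-dimensional manifolds whose Ricci tensor has distinct eigenvalues at some point.

## 1 Introduction

A standard way to match two shapes is to sample $n$ points from each and look for the permutation that least distorts distances. For general inputs this is NP-hard. Kezurer et al. [2015] relaxed the problem to an SDP with $O(n^4)$ variables and found that the relaxation was usually exact. Dym, Maron and Lipman [2017] placed this SDP at the top of a hierarchy containing the spectral, doubly stochastic (DS) and DS++ relaxations. In their experiments on scans of human bodies its upper and lower bounds always coincided, and they proposed its accuracy as the goal for future scalable methods.

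A hierarchy compares relaxations with each other. It does not say how far the best of them is from the optimum. In general that gap is unbounded: the SDP has value zero on non-isomorphic strongly regular graphs with equal parameters [Mančinska et al. 2024]. An explanation of its success must therefore use the fact that the inputs are shapes. It should also allow symmetries, since human bodies and most manufactured objects have them.

**Question:** Does the geometry of a shape force the SDP to be accurate, uniformly in the number of sample points?

We show that it does, for every smooth closed surface with finitely many isometries. Our contributions are the following.

1. **A constant gap.** For fine uniform samples of such a surface and an arbitrary source, the optimum is at most a constant times the SDP value. The constant depends on the surface, but not on $n$ or the source (Theorem 1).
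2. **Exactness at the optimal order of noise.** For noisy copies of a sample that respects the symmetries, the SDP solutions are exactly the mixtures of the correct matchings, for errors up to a constant times the spacing. On asymmetric surfaces the SDP also reaches the statistical limit for Gaussian noise, up to a constant (Theorem 2).
3. **Separation of shapes.** The SDP value between increasingly fine uniform samples of two closed connected surfaces can tend to zero only if the surfaces are isometric. Here continuous symmetries are allowed (Theorem 3).

The proof has three steps. First, an SDP solution that nearly preserves distances also nearly preserves every statistic obtained by repeatedly averaging over triangles, with a linear error bound. Second, on a surface these statistics determine a pair of points up to a global isometry. This rigidity statement (Theorem 4) is where we use the manifold structure. Third, positive semidefiniteness glues the resulting pairwise information into one map.

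## 2 Previous work

**Lifted relaxations.** The SDP of Kezurer et al. [2015] is related to that of Zhao et al. [1998]. Villar et al. [2016] obtain pseudometrics on metric spaces from similar programs. Chen et al. [2024] study a weaker SDP for the Gromov–Wasserstein distance of Mémoli [2011], and also observe that it is often exact. Computing that distance is NP-hard [Breitung et al. 2026]. We work with the SDP of Chen et al., so our theorems also hold for the stronger programs.

**Exact recovery.** Aflalo et al. [2015] prove exactness of the DS relaxation under spectral conditions that exclude symmetry. Dym and Lipman [2017] treat symmetric point clouds in noiseless Procrustes matching. Ling [2024] and Chen and Soh [2024] give algebraic conditions for exactness of SDP relaxations of quadratic assignment. We know of no earlier bound on the gap for geodesic distances that is independent of $n$ and holds for all sources.

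**Colour refinement.** Mančinska et al. [2024] show that feasibility of the doubly nonnegative relaxation of graph isomorphism is equivalent to indistinguishability by the two-dimensional Weisfeiler–Leman test. Our Lemma 1 is a quantitative form of one direction of their theorem. The partner arguments in Appendix A are a continuous form of the pebble games in Cai et al. [1992]. Delle Rose et al. [2023] prove completeness of such tests for Euclidean point clouds.

**Rigidity.** Mémoli and Needham [2022] study when distributions of distances determine a shape. Chirvasitu and Goswami [2020] show that closed connected Riemannian manifolds have no genuinely quantum isometries, a result close in spirit to Theorem 4. We use two classical ideas: distance functions on an open set determine a Riemannian metric [Katchalov et al. 2001], and distances to a net are bi-Lipschitz coordinates (see Katz and Katz [2011]).

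**Rounding.** Rounding by conditioning on the label of one variable is standard for unique games [Arora et al. 2008; Barak et al. 2011].

## 3 Approach

**Problem statement.** Let $M$ be a smooth closed connected Riemannian manifold of dimension $d\ge2$. We write $\rho$ for its distance, $\mu$ for its volume measure, $\iota$ for its injectivity radius and $G$ for its isometry group.

We call $M$ *admissible* if $d=2$, or if its Ricci tensor has $d$ distinct eigenvalues at some point.

Fix $\Lambda\ge1$. Let $T\subset M$ have $n$ points, and let $h$ be the least distance between two of them. We call $T$ a *uniform sample* if every point of $M$ is within $\Lambda h$ of $T$. Farthest point sampling gives $\Lambda=1$. By comparing volumes, $n\asymp h^{-d}$, and a ball of radius $s\in[2\Lambda h,\operatorname{diam}M]$ contains $\asymp s^dn$ sample points. The positive constants $c,C,n_0$ depend only on $M$ and $\Lambda$, and may change from line to line.

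The source is an $n$-point set $S$ with an arbitrary real matrix $D$. We minimize
$$
E(\pi)=\frac1{n^2}\sum_{i,k\in S}\big(D_{ik}-\rho(\pi i,\pi k)\big)^2
$$
over bijections $\pi:S\to T$, and call the minimum $\mathrm{OPT}$.

### 3.1 Convex relaxation

Let $x$ be the column stack of a matrix $X\in\mathbb R^{S\times T}$. We denote by $\mathrm{SDP}$ the value of
$$
\begin{aligned}
\min_{X,Y}\quad& E(Y)=\frac1{n^2}\sum_{i,j,k,l}Y_{ij,kl}\big(D_{ik}-\rho(j,l)\big)^2\\
\text{s.t.}\quad& X\text{ doubly stochastic},\qquad Y\ge0,\qquad Y\succeq xx^T,\\
&\textstyle\sum_lY_{ij,kl}=X_{ij}\ \ \forall i,j,k,\qquad \sum_kY_{ij,kl}=X_{ij}\ \ \forall i,j,l .
\end{aligned}\tag{1}
$$
The *lift* $Y=xx^T$ of a permutation is feasible and has the same energy. The constraints of Kezurer et al. imply those of (1) [Dym et al. 2017, Lemma 2].

We read a feasible $Y$ in two ways. First, $n^{-2}Y$ is the law of a random quadruple $(i,j,k,l)$. Each entry is uniform, $k$ is independent of $(i,j)$, and $i$ is independent of $(k,l)$. We write $\mathbb E$ for expectation, and $\mathbb E_{ik},\mathbb P_{ik}$ when conditioning on $i,k$. Under $\mathbb P_{ik}$ the law of $j$ is row $i$ of $X$.

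Second, $\left(\begin{smallmatrix}1&x^T\\x&Y\end{smallmatrix}\right)$ is the Gram matrix of vectors $u_0,u_{ij}$. For a function $f$ on $T$, put $V_i(f)=\sum_jf(j)u_{ij}$. Then
$$
\langle V_i(f),V_k(f')\rangle=\mathbb E_{ik}\,f(j)f'(l).
$$
Taking $k=i$ and applying Cauchy–Schwarz gives $\|V_i(f)\|^2\le\sum_jX_{ij}f(j)^2$. Hence
$$
\|V_i(f)-V_k(f')\|^2\le\mathbb E_{ik}\big(f(j)-f'(l)\big)^2. \tag{2}
$$

### 3.2 Projection

Whenever $X_{ij}>0$, the normalized row $X^{ij}=(Y_{ij,kl}/X_{ij})_{k,l}$ is a doubly stochastic matrix. This gives a polynomial-time projection with no parameters.

> **Algorithm 1.**
> **Input:** a feasible point of (1).
> For each $(i,j)$ with $X_{ij}>0$, compute any Birkhoff decomposition of $X^{ij}$.
> **Output:** the permutation of least energy among those that appear.

### 3.3 Guarantees

**Theorem 1.** *Let $M$ be admissible with $G$ finite, and let $T$ be a uniform sample with $n\ge n_0$. For every $D$ and every feasible $Y$, Algorithm 1 returns $\pi$ with $E(\pi)\le C\,E(Y)$. In particular,*
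$$
\mathrm{SDP}\le\mathrm{OPT}\le C\cdot\mathrm{SDP}.
$$

In the next theorem the source is a noisy copy of the target. Relabelling the source only relabels the solutions of (1), so we take $S=T$.

**Theorem 2.** *Under the assumptions of Theorem 1, let $S=T$ and $D_{ik}=\rho(i,k)+R_{ik}$.*

*(a) If $T$ is $G$-invariant and $\max|R_{ik}|\le ch$, then the minimizers of (1) are exactly the convex combinations of the lifts of the elements of $G$.*

*(b) Let $d=2$ and let $G$ be trivial. Let $R$ be symmetric, with zero diagonal and independent $N(0,\sigma^2)$ entries above it. If $\sigma\le c/\sqrt{\log n}$, then with probability at least $1-1/n$ the lift of the identity is the unique minimizer. If $\sigma\ge C/\sqrt{\log n}$ and the source is relabelled uniformly at random, then every estimator recovers the labelling with probability $o(1)$.*

The order $h$ in (a) is optimal, because errors of size $h$ can interchange two nearest points.

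**Theorem 3.** *Let $M$ be admissible, with any isometry group. Let $M'$ be a closed connected Riemannian manifold of the same dimension. Suppose that $\mathrm{SDP}\to0$ along a sequence of uniform samples $S\subset M'$ and $T\subset M$ with $|S|=|T|\to\infty$, where $D$ is the distance of $M'$. Then $M$ and $M'$ are isometric.*

## 4 Tightness of the relaxation

### 4.1 What the relaxation preserves

An *expression* is a finite formula built from one symbol, the distance kernel, by three operations:

- applying a Lipschitz function pointwise to finitely many kernels (constants are allowed);
- transposing a kernel;
- composing two kernels, $(A*B)(y,z)=\int A(y,w)B(w,z)\,d\nu(w)$.

Evaluating an expression $e$ on $M$ with a probability measure $\nu$ gives a continuous kernel $e_\nu$. By induction, weak convergence of $\nu$ implies uniform convergence of $e_\nu$. We write $e^T$ and $e^S$ for the evaluations on $(T,\rho)$ and $(S,D)$ with uniform weights.

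**Lemma 1.** *Suppose the entries of $D$ and $\rho$ lie in $[0,a]$. For every expression $e$ there is a constant $C_{e,a}$ such that every feasible $Y$ satisfies*
$$
\mathbb E\big(e^S(i,k)-e^T(j,l)\big)^2\le C_{e,a}\,E(Y).
$$

*Proof.* Put $\Delta(A,B)^2=\mathbb E(A_{ik}-B_{jl})^2$, so that $\Delta(D,\rho)^2=E(Y)$. We use induction on $e$. All kernels that occur are bounded in terms of $e$ and $a$. Pointwise operations preserve the estimate because $Y\ge0$. Transposition preserves it because $Y$ is symmetric.

For composition, let $K_\alpha$ be the matrix of $\alpha$-th coordinates of the vectors $u_{ij}$. The matrices $N=\sum K_\alpha K_\alpha^T$ and $N'=\sum K_\alpha^TK_\alpha$ are symmetric and doubly stochastic by (1), so $N,N'\preceq I$. Expanding the squares gives
$$
n^2\Delta(A,B)^2=\sum_\alpha\|AK_\alpha-K_\alpha B\|_F^2+\|A(I-N)^{1/2}\|_F^2+\|(I-N')^{1/2}B\|_F^2 .
$$
Thus $n\Delta(A,B)$ is the norm of a triple. The triple for $(AA',BB')$ is the sum of
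$$
\big(A(A'K_\alpha-K_\alpha B'),\ AA'(I-N)^{1/2},\ 0\big)
$$
and
$$
\big((AK_\alpha-K_\alpha B)B',\ 0,\ (I-N')^{1/2}BB'\big).
$$
Since $\|A\|_{\rm op}\le n\max|A_{ik}|$, we obtain
$$
\Delta\Big(\frac{AA'}n,\frac{BB'}n\Big)\le\max|A_{ik}|\,\Delta(A',B')+\max|B'_{jl}|\,\Delta(A,B).\qquad\blacksquare
$$

### 4.2 What the preserved quantities determine

Call a probability measure *regular* if it has a density, with respect to volume, that is bounded above and away from zero. Weak limits of uniform samples with $n\to\infty$ are regular, with bounds depending only on the manifold and $\Lambda$.

Give $M$ and $M'$ regular measures. Two ordered pairs of points, each pair lying in one of the manifolds, are *equivalent* if every expression takes the same value on them. We write $(y,z)\sim(y',z')$.

Let $O=M$ if $d=2$. Otherwise let $O$ be the set of points where the Ricci eigenvalues are distinct. For admissible $M$ this set is nonempty, open and $G$-invariant.

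**Theorem 4.** *Let $M$ be admissible, let $M'$ be closed, connected and of the same dimension, and give both regular measures.*

*(a) If some pair in $M$ is equivalent to a pair in $M'$, then $M$ and $M'$ are isometric.*

*(b) Suppose $M$ is not a round $S^2$ or $\mathbb{RP}^2$. If $y\in O$ and $(y,z)\sim(y',z')$ with $y',z'\in M'$, then some isometry $M\to M'$ takes $(y,z)$ to $(y',z')$.*

The proof is in Appendix A.1.

*Proof of Theorem 3.* Take optimal solutions $Y$. Along a subsequence, the sample measures converge to regular measures $\nu',\nu$, and $n^{-2}Y$ converges to a probability measure on $(M'\times M)^2$. By Lemma 1, $e_{\nu'}(i,k)=e_\nu(j,l)$ on the support of this limit, for every $e$. Any point of the support therefore gives equivalent pairs, and Theorem 4(a) applies. $\blacksquare$

When $G$ is finite, Theorem 4 provides coordinates on $M$ that the relaxation must preserve. They are defined relative to a reference point, which selects one of $|G|$ coordinate systems. The following lemma is proved in Appendix A.2.

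**Lemma 2.** *Let $M$ be admissible with $G$ finite. There are a ball $U$ with disjoint images $gU$, a constant $\kappa>0$, and a finite list of pairs $(\chi,F)$, where $\chi$ is an expression and $F$ is a vector of expressions, with the following property. For each uniform sample $T$ with $n\ge n_0$, some pair in the list satisfies:*

1. *On every space, $\chi$ depends only on its first argument and takes values in $[0,1]$. On $T$ it vanishes outside $\bigcup_g gU$ and has mean at least $\kappa$.*
2. *For $j\in T\cap gU$, the value $F^T(j,l)=F_g(l)$ does not depend on $j$, and $|F_g(l)-F_g(l')|\ge\frac12\rho(l,l')$ for all $l,l'\in T$.*

### 4.3 From pairs to a map

From now on we assume the hypotheses of Theorem 1, and put $q=|G|$. The next lemma says that the image of one source point nearly determines the images of all the others.

**Lemma 3.** *For every feasible $Y$ there are an index $i_0\in S$, a partition $T=\bigsqcup_{g\in G}T_g$ and maps $\varphi_g:S\to T$ with the following property. Let $g(j)$ index the part containing $j$, and put*
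$$
s_k^2=\mathbb E_{i_0k}\,\rho\big(l,\varphi_{g(j)}(k)\big)^2 .
$$
*Then $\frac1n\sum_ks_k^2\le C\,E(Y)$. If $S=T$, $D=\rho$ and $T$ is $G$-invariant, we may take $\varphi_g=g$.*

*Proof.* Truncating $D$ to $[0,\operatorname{diam}M]$ does not increase $E(Y)$, so we may assume Lemma 1 applies. Since $s_k\le\operatorname{diam}M$ for any choices, we may also assume that $E(Y)$ is less than a small constant.

Take $(\chi,F)$ from Lemma 2, and define
$$
b(i)=\mathbb P\big(j\notin\textstyle\bigcup_ggU\,\big|\,i\big)+\mathbb E\big[\,|F^S(i,k)-F^T(j,l)|^2\,\big|\,i\big].
$$
Lemma 1 and the first part of Lemma 2 give
$$
\frac1n\sum_i\chi^S(i)^2\,b(i)\le C\,E(Y),\qquad\frac1n\sum_i\chi^S(i)^2\ge\frac{\kappa^2}4 .
$$
Hence some $i_0$ has $\chi^S(i_0)>0$ and $b(i_0)\le C\,E(Y)$.

Choose any partition with $T_g\supseteq T\cap gU$. Let $\varphi_g(k)$ minimize $|F_g(\cdot)-F^S(i_0,k)|$ over $T$. For $j\in T\cap gU$,
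$$
\rho(l,\varphi_g(k))\le2|F_g(l)-F_g(\varphi_g(k))|\le4|F^T(j,l)-F^S(i_0,k)| .
$$
For the other $j$ we bound the distance by the diameter. This gives $\frac1n\sum s_k^2\le C\,b(i_0)$.

In the last case of the lemma, $i_0\in g_0U$ for some $g_0$, and all expressions are $G$-invariant. Thus $F^S(i_0,k)=F_g(gg_0^{-1}k)$, so $\varphi_g=gg_0^{-1}$. It remains to reindex the parts. $\blacksquare$

If $Y$ came from a distribution over permutations, Lemma 3 would immediately control the joint image of any two source points $i,k$. The relaxation supplies no joint law for the images of the three points $i_0,i,k$. The next lemma uses positive semidefiniteness in its place. Put
$$
\omega_{ik}(j,l)=\min_g\max\{\rho(j,\varphi_g(i)),\ \rho(l,\varphi_g(k))\}.
$$

**Lemma 4.** *Let $g_*$ maximize $p_g=\sum_{j\in T_g}X_{i_0j}$, and put $\varphi=\varphi_{g_*}$. For all $i,k$:*

*(a)* $\ \mathbb P_{ik}\big(\rho(j,\varphi(i))\le4q^2s_i\ \text{ and }\ \rho(l,\varphi(k))\le4q^2s_k\big)\ge\dfrac1{2q^2}$;

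*(b)* $\ \mathbb E_{ik}\,\omega_{ik}(j,l)^2\le C(s_i^2+s_k^2)$.

*Proof.* Put $\xi_g=\sum_{j\in T_g}u_{i_0j}$ and $\widehat V_k(f)=\sum_gf(\varphi_g(k))\,\xi_g$. By (2),
$$
\|V_k(f)-\widehat V_k(f)\|^2\le\mathbb E_{i_0k}\big(f(l)-f(\varphi_{g(j)}(k))\big)^2. \tag{3}
$$
In each part we choose $f,f':T\to[0,1]$ and abbreviate $V=V_i(f)$ and $V'=V_k(f')$, and similarly $\widehat V,\widehat V'$. All four vectors have norm at most $1$, and their inner products are nonnegative.

(a) Take $f=\big(1-\rho(\cdot,\varphi(i))/(4q^2s_i)\big)_+$, or the indicator of $\varphi(i)$ if $s_i=0$. Define $f'$ in the same way for $k$. By (3), both $\|V-\widehat V\|$ and $\|V'-\widehat V'\|$ are at most $1/(4q^2)$. The $\xi_g$ have nonnegative inner products, so
$$
\langle\widehat V,\widehat V'\rangle\ge\|\xi_{g_*}\|^2\ge\langle\xi_{g_*},u_0\rangle^2=p_{g_*}^2\ge q^{-2}.
$$
Therefore $\mathbb E_{ik}f(j)f'(l)=\langle V,V'\rangle\ge1/(2q^2)$, which proves (a).

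(b) Write $a_g=\varphi_g(i)$ and $b_g=\varphi_g(k)$. Let $\hat\jmath$ be a nearest point to $j$ among the $a_g$, and $\hat l$ a nearest point to $l$ among the $b_g$. Then $\rho(\hat\jmath,a_g)\le2\rho(j,a_g)$ for all $g$, and $\mathbb E_{ik}\rho(j,\hat\jmath)^2\le s_i^2$. The same statements hold for $l$.

Fix $\alpha\in\{a_g\}$ and $\beta\in\{b_g\}$ with $r=\omega_{ik}(\alpha,\beta)>0$. Take
$$
f(j)=\big(1-2\rho(\hat\jmath,\alpha)/r\big)_+,\qquad f'(l)=\big(1-2\rho(\hat l,\beta)/r\big)_+ .
$$
By (3), $\|V-\widehat V\|\le4s_i/r$ and $\|V'-\widehat V'\|\le4s_k/r$.

Suppose $f(a_g)f'(l)>0$. The definition of $r$ gives $\rho(b_g,\beta)\ge r$. Hence $\rho(\hat l,b_g)>r/2$, and so $\rho(l,b_g)>r/4$. Markov's inequality now gives $\langle\widehat V,V'\rangle\le16s_k^2/r^2$. Likewise $\langle V,\widehat V'\rangle\le16s_i^2/r^2$. Thus
$$
\begin{aligned}
\mathbb P_{ik}(\hat\jmath=\alpha,\hat l=\beta)&\le\langle V,V'\rangle\\
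&\le\langle V-\widehat V,V'-\widehat V'\rangle+\langle\widehat V,V'\rangle+\langle V,\widehat V'\rangle\le\frac{24(s_i^2+s_k^2)}{r^2}.
\end{aligned}
$$
Multiply by $r^2$ and sum over the at most $q^2$ pairs $(\alpha,\beta)$. The claim then follows from $\omega_{ik}(j,l)\le\omega_{ik}(\hat\jmath,\hat l)+\rho(j,\hat\jmath)+\rho(l,\hat l)$. $\blacksquare$

*Proof of Theorem 1.* Restricting to the event in Lemma 4(a) gives
$$
|D_{ik}-\rho(\varphi(i),\varphi(k))|\le\sqrt2\,q\,\big(\mathbb E_{ik}(D_{ik}-\rho(j,l))^2\big)^{1/2}+4q^2(s_i+s_k).
$$
By Lemma 3, the mean square of the left side is at most $C\,E(Y)$.

Consider the linear cost $\ell(X')=\frac1n\sum_{k,l}X'_{kl}\,\rho(l,\varphi(k))^2$. By the definition of $s_k$,
$$
\sum_{j\in T_{g_*}}X_{i_0j}\,\ell(X^{i_0j})\le\frac1n\sum_ks_k^2 .
$$
Since $p_{g_*}\ge1/q$, some $X^{i_0j}$ has cost at most $C\,E(Y)$. Every Birkhoff decomposition of it contains a permutation $\pi$ of no larger cost. Finally,
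$$
|\rho(\pi i,\pi k)-\rho(\varphi(i),\varphi(k))|\le\rho(\pi i,\varphi(i))+\rho(\pi k,\varphi(k)),
$$
so $E(\pi)\le C\,E(Y)$. $\blacksquare$

### 4.4 Exactness

Let $S=T$ be $G$-invariant, and let $E_0(Y)$ be the energy for $D=\rho$. Lemmas 3 and 4(b), with $\varphi_g=g$, show that every feasible $Y$ satisfies
$$
\mathbb E\,\omega^2\le C\,E_0(Y),\qquad\text{where }\ \omega=\min_{g\in G}\max\{\rho(j,gi),\rho(l,gk)\}. \tag{4}
$$
For $D=\rho+R$ we have
$$
E(Y)=E(\mathrm{id})+E_0(Y)-2\,\mathbb E\big[R_{ik}\big(\rho(j,l)-\rho(i,k)\big)\big]. \tag{5}
$$

*Proof of Theorem 2(a).* Either $\omega=0$ or $\omega\ge h$. Hence $|\rho(j,l)-\rho(i,k)|\le2\omega\le2\omega^2/h$. For small $c$, (4) and (5) give
$$
E(Y)\ge E(\mathrm{id})+\tfrac12E_0(Y).
$$
So the minimizers are exactly the feasible points with $E_0(Y)=0$. These include all mixtures of lifts of isometries.

Conversely, suppose $E_0(Y)=0$. Then every $s_k$ vanishes, and (3) applied to indicators gives $u_{kl}=\sum_{g:\,gk=l}\xi_g$. For $k\in T\cap U$ the points $gk$ are distinct, so $\xi_g=u_{k,gk}$. These vectors are orthogonal, because $E_0(Y)=0$ forces $Y_{kl,kl'}=0$ for $l\ne l'$. Thus $Y$ is the mixture of the lifts of $g\in G$ with weights $\|\xi_g\|^2$. $\blacksquare$

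For random noise we need a second-order estimate for $\rho$ that remains valid across the cut locus. Define
$$
H(y,z,r)=\sup_{\rho(y,y_1)\le r,\ \rho(z,z_1)\le r}\big|\rho(y_1,z_1)-\rho(y_1,z)-\rho(y,z_1)+\rho(y,z)\big| .
$$
The following lemma is proved in Appendix A.3.

**Lemma 5.** *If $d=2$, then $\frac1n\sum_{z\in T}H(y,z,r)\le Cr^2$ for all $y\in M$ and $r\ge h$.*

*Proof of Theorem 2(b).* Put $t=3\sigma\sqrt{\log n}$. By the Gaussian tail bound, with probability at least $1-1/n$ we have $\max|R_{ik}|\le t$ and, for all $i,j$,
$$
\Big|\frac1n\sum_kR_{ik}\big(\rho(j,k)-\rho(i,k)\big)\Big|\le\frac{t\,\rho(i,j)}{\sqrt n}\le Ct\,\rho(i,j)^2. \tag{6}
$$
The last step uses $h\asymp n^{-1/2}$. Write
$$
\rho(j,l)-\rho(i,k)=[\rho(j,k)-\rho(i,k)]+[\rho(i,l)-\rho(i,k)]+m .
$$
The remainder satisfies $|m|\le H(i,k,\rho(i,j))+H(k,i,\rho(k,l))$.

Recall that $k$ is independent of $(i,j)$, and $i$ is independent of $(k,l)$. So (6) controls the two brackets, and Lemma 5 controls $m$. The last term of (5) is therefore at most $Ct\,\mathbb E\rho(i,j)^2$ in absolute value. Since $G$ is trivial, (4) bounds this by $Ct\,E_0(Y)$. For small $t$ we conclude as in part (a).

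For the converse, note that every sample point has at least one and at most $C$ others within distance $3\Lambda h$. So there are $cn$ disjoint pairs at that distance or less. Let $\tau_a$ transpose pair $a$, and let $v_a$ be the part of $(\rho(\tau_ai,\tau_ak)-\rho(i,k))_{ik}$ above the diagonal.

We have $|v_a|^2\asymp nh^2\asymp1$, where the lower bound follows from (8) in Appendix A.2. Distinct $v_a$ share at most four nonzero coordinates, each of size $O(h)$, so $|v_a-v_b|\ge c$. Sudakov's inequality and Gaussian concentration give
$$
\max_a\langle R,v_a\rangle\ge c\,\sigma\sqrt{\log n}
$$
with probability $1-o(1)$.

The difference $E(\tau_a)-E(\mathrm{id})$ is a positive multiple of $|v_a|^2-2\langle R,v_a\rangle$. Thus for $\sigma\ge C/\sqrt{\log n}$ the true labelling minimizes $E$ with probability $o(1)$. Minimizing $E$ is maximum a posteriori estimation, so no estimator does better. $\blacksquare$

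## 5 Comparison with other relaxations

**Lifted linear and DS relaxations.** A single mirror symmetry is enough to make Theorem 1 false without the semidefinite constraint.

Let $\tau\in G$ have order two, and let $T$ be a fine $\tau$-invariant uniform sample containing no fixed point. Choose three neighbouring sample points $a,b,b'$ away from the fixed set of $\tau$. Put $\epsilon_{ik}=1$ if one of $i,k$ lies in $\{a,\tau a\}$ and the other in $\{b,\tau b\}$. Otherwise put $\epsilon_{ik}=0$. Let $S=T$ and $D_{ik}=\rho(i,\tau^{\epsilon_{ik}}k)$.

This $D$ violates the triangle inequality on $a,b,b'$, so $\mathrm{OPT}>0$. Now set $Y_{ij,kl}=\frac12$ when $(j,l)=(\tau^si,\tau^{s+\epsilon_{ik}}k)$ for $s\in\{0,1\}$, and zero elsewhere. This point is feasible for the linear program of Adams and Johnson [1994] and has energy zero. Its marginal $X=\frac12(I+\tau)$ satisfies $DX=X\rho$. So the DS relaxation of $\|DX-X\rho\|_F^2$ also has value zero.

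**DS++.** Take $S=T$ and $D=\rho$, with the quadratic form appearing in (1). On matrices $Z$ with zero row and column sums, this form equals $-2n^{-2}\operatorname{tr}(\rho Z\rho Z^T)$.

Let $v$ be a unit vector taking opposite constant values on two sets of $cn$ points, chosen in two small distant balls, and vanishing elsewhere. Then $v^T\rho v\le-cn$. Testing with $Z=vv^T$ shows that the eigenvalue used by DS++ satisfies $\bar\lambda_{\min}\le-c$. At the barycentre of the doubly stochastic matrices, the DS++ objective is therefore at most $(\operatorname{diam}M)^2-c(n-1)$.

The DS++ lower bound thus tends to $-\infty$ on instances where (1) is exact. This concerns the lower bound only, and not the convex-to-concave projection.

## 6 Generalizations

**Other energies.** For sources with entries in $[0,\operatorname{diam}M]$, Theorem 1 holds for every penalty lying between two positive multiples of $(u-v)^2$ on that range, with a constant that also depends on the penalty. This includes the Gaussian energy of Kezurer et al., normalized as $1-\exp(-(u-v)^2/s^2)$.

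**Doubly stochastic maps.** The matrix $xx^T$ is feasible for (1) whenever $X$ is doubly stochastic. The minimal Gromov–Wasserstein energy with uniform weights therefore lies between $\mathrm{SDP}$ and $\mathrm{OPT}$, and Theorem 1 bounds its gap too.

**Avoiding the lifted variable.** The maps constructed in Lemma 3 depend on $Y$ only through $i_0$. Given the expressions for $M$, one can evaluate them on the truncated $D$ with a bounded number of $n\times n$ matrix products. One can then try every $i_0$ and $g$, and find the permutation closest to $\varphi_g$ by linear assignment. The best result has energy at most $C\cdot\mathrm{SDP}$, and the computation uses $O(n^2)$ memory.

## 7 Conclusions

On fine uniform samples of a closed surface with finitely many symmetries, the lifted SDP approximates the optimal distortion within a constant factor, for every source. Under the assumptions of Theorem 2 it is exact up to the optimal order of noise.

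The main limitation is that $C$ and $n_0$ come from compactness arguments and depend on the shape. The theorems therefore do not predict exactness for a particular small sample. We also assume exact geodesic distances on the target. For surfaces with continuous symmetries we prove separation but not a constant gap. We do not know whether the Ricci condition can be removed in higher dimensions.

## A Proofs

### A.1 Proof of Theorem 4

We write $\rho$ for the distance in either manifold, and $\Sigma_y$ for the unit tangent sphere at $y$. Fix $r>0$ smaller than both injectivity radii. The relation $\sim$ is a closed equivalence relation. It preserves distance, and it is compatible with reversing pairs.

**Step 1: partners.** *If $(y,z)\sim(y',z')$, then every $w$ has a partner $w'$ satisfying $(y,w)\sim(y',w')$ and $(w,z)\sim(w',z')$.*

Let $\mathbf e$ be a finite vector of expressions and let $\varepsilon>0$. Treating $\mathbf e(y,w)$ and $\mathbf e(w,z)$ as constants, form the expression
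$$
(\varepsilon-|\mathbf e-\mathbf e(y,w)|)_+*(\varepsilon-|\mathbf e-\mathbf e(w,z)|)_+ .
$$
It is positive at $(y,z)$ because the measure has full support. Hence it is positive at $(y',z')$. So some $w'$ satisfies the required equalities for $\mathbf e$ up to $\varepsilon$. The finite intersection property gives a $w'$ satisfying all of them exactly.

**Step 2: tangent vectors.** For $v\in\Sigma_y$ and $v'\in\Sigma_{y'}$, write $v\sim v'$ if $(y,\exp tv)\sim(y',\exp tv')$ for some $t\in(0,r)$.

Suppose this holds, and that the geodesic of $v$ minimizes up to time $s$. A partner of $\exp sv$ is at distance $s$ from $y'$ and $|s-t|$ from $\exp tv'$. It must therefore be $\exp sv'$. So the definition does not depend on $t$, it gives a closed equivalence relation, and equivalent vectors have equal cut times. If $(y,y)\sim(y',y')$, then by Step 1 every vector at $y$ is equivalent to one at $y'$.

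We need two more facts.

- **(G)** If $(y,z)\sim(y',z')$ and $z=\exp tv$ with $t=\rho(y,z)$, then $z'=\exp tv'$ for some $v'\sim v$. For $t>0$, this holds because a partner of $\exp\varepsilon v$ lies on a minimizing geodesic from $y'$ to $z'$. The case $t=0$ was just noted.
- **(A)** If $v\sim v'$ and $u\in\Sigma_y$, then some $u'\in\Sigma_{y'}$ satisfies $u'\sim u$ and $\langle u',v'\rangle=\langle u,v\rangle$. To see this, take a partner $\exp tu'_t$ of $\exp tu$ relative to $(y,\exp tv)\sim(y',\exp tv')$, and let $t\to0$ along a subsequence.

A subset of $\Sigma_y$ is *saturated* if it is a union of equivalence classes in $\Sigma_y$. We call $y$ *pinned* if $\Sigma_y$ has a finite saturated subset that spans the tangent space.

**Step 3: pinned points are dense in $O$, unless $M$ is a round $S^2$ or $\mathbb{RP}^2$.**

First let $d=2$. Suppose some class $Z$ is a proper subset of the circle $\Sigma_y$. By (A), the set of vectors farthest from $Z$ is saturated. It is finite, since it consists of the midpoints of the longest gaps of $Z$. Adding the vectors orthogonal to one of its members gives a finite saturated spanning set. So at a point that is not pinned, all unit vectors are equivalent.

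Suppose some ball contains no pinned point. Any two points $z_1,z_2$ near its centre have a midpoint $y$ in the ball. Then $(y,z_1)\sim(y,z_2)$, and hence $(z_1,z_1)\sim(z_2,z_2)$. Thus one class of points contains a ball. By Step 1 it contains a ball of the same radius about each of its members, so it is all of $M$.

All unit vectors of $M$ are then equivalent, and so have the same cut time. The injectivity radius therefore equals the diameter. By the theorem of Green [1963] (see Besse [1978, Chapter 5]), a closed surface with this property is a round $S^2$ or $\mathbb{RP}^2$.

In this exceptional case we prove (a) directly. Every unit vector of $M'$ is equivalent to one of $M$. So $M'$ is also a round $S^2$ or $\mathbb{RP}^2$, of the same diameter. The projective plane has a triangle with all sides equal to the diameter, and the sphere has none. By Step 1, $M$ and $M'$ are of the same type.

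Now let $d\ge3$ and $y\in O$. Write $\nu=\theta\mu$. Fix a Lipschitz function $\beta\ge0$ of compact support, positive at $0$, with $\int_{\mathbb R^d}\beta(|x|)\,dx=1$. The expressions
$$
\theta_\delta(w)=\delta^{-d}\int\beta(\rho(w,w')/\delta)\,d\nu(w')
$$
are bounded below uniformly for small $\delta$, and tend to $\theta$ almost everywhere. Insert the factor $1/\theta_\delta(w)$ into a composition and let $\delta\to0$. This shows that
$$
\int f(\rho(y,w))\,f'(\rho(w,z))\,d\mu(w)
$$
depends only on the class of $(y,z)$, for all Lipschitz $f,f'$.

Take $z=\exp tv$ with $0<t<r$, together with $f(s)=s^2-t^2$ and $f'(s)=\varepsilon^{-d-2}\beta(s/\varepsilon)$. As $\varepsilon\to0$, the integral tends to a fixed positive multiple of the Laplacian of $\rho(y,\cdot)^2$ at $z$. This Laplacian equals
$$
2d-\tfrac23t^2\operatorname{Ric}(v,v)+O(t^3).
$$
Hence $\operatorname{Ric}(v,v)$ is constant on classes, and the two top unit eigenvectors form a saturated set. By (A), the unit vectors orthogonal to a saturated set form a saturated set. Repeating the argument inside that set shows that all unit eigenvectors together form a saturated set. So $y$ is pinned.

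From now on we assume that pinned points are dense in $O$.

**Step 4: linear maps.** *Let $y$ be pinned and $(y,y)\sim(y',y')$. There is a finite set $\mathcal L$ of linear maps $T_yM\to T_{y'}M'$ such that, whenever $v\sim v'$, some isometry $L\in\mathcal L$ satisfies $Lv=v'$ and $u\sim Lu$ for all $u\in\Sigma_y$.*

Let $Z\subset\Sigma_y$ be finite, saturated and spanning. Let $Z'\subset\Sigma_{y'}$ consist of the vectors equivalent to members of $Z$. By (A), every angle between members of $Z'$ also occurs in $Z$, so $Z'$ is finite. A unit vector orthogonal to $Z'$ would be equivalent to one orthogonal to $Z$, so $Z'$ spans.

Fix a basis $e'_1,\dots,e'_d$ in $Z'$. If $v\sim v'$, then (A) gives $e_1,\dots,e_d\in Z$ with $\langle v',e'_a\rangle=\langle v,e_a\rangle$. Thus $v'=Lv$, where $L$ belongs to a finite set $\mathcal L$ of linear maps. Let $\Omega\subset\Sigma_y$ be the open dense set on which distinct members of $\mathcal L$ take distinct values.

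Let $v\in\Omega$ and $v\sim Lv$ with $L\in\mathcal L$. For $u$ in a small neighbourhood $W$ of $v$, the vector supplied by (A) is close to $Lv$, so it equals $Lu$. Hence $u\sim Lu$ on $W$. In particular $L$ preserves norms on $W$, so $L$ is an isometry.

Now let $u\in\Sigma_y$ be arbitrary. For each $v_1\in W$, (A) gives $u'\sim u$ with $\langle u'-Lu,Lv_1\rangle=0$. There are finitely many possible $u'$, and finitely many hyperplanes cannot cover $W$. So one of these $u'$ equals $Lu$.

Finally, suppose $v\sim v'$ with $v\notin\Omega$. Choose $v_m\to v$ in $\Omega$. By (A) there are $v'_m\sim v_m$ with $v'_m\to v'$. One isometry $L\in\mathcal L$ serves infinitely many $m$, and it satisfies $Lv=v'$.

Together with (G), this step shows that for each $w$ only finitely many $w'$ satisfy $(y,w)\sim(y',w')$.

**Step 5: a local isometry.** *For $L$ as in Step 4, the map $\psi=\exp_{y'}\circ L\circ\exp_y^{-1}$ is a local isometry on $B(y,r)$, and $u\sim d\psi(u)$ for all unit vectors $u$ based in this ball.*

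Let $z=\exp tv$ with $v\in\Omega$ and $0<t<r$. Let $w=\exp su$ be close to $z$. A partner of $w$ relative to $(y,z)\sim(y',\psi z)$ has the form $\exp su'$ with $u'\sim u$, and it is close to $\psi z$. Since $v\in\Omega$, we get $u'=Lu$.

So $(z,w)\sim(\psi z,\psi w)$ for all $w$ near $z$, and in particular $d\psi_z$ is an isometry. Such points $z$ are dense in the ball. Both claims follow by continuity and closedness of $\sim$.

**Step 6: continuation.** *Let $a$ be pinned. Suppose a local isometry $\psi$, defined near a point $b$, satisfies $(a,z)\sim(a',\psi z)$ for all $z$ near $b$. Then its germ at $b$ extends to a local isometry on $B(b,r)$ with the same property.*

For $z$ near $b$, put $\psi_z=\exp_{\psi z}\circ\,d\psi_z\circ\exp_z^{-1}$. Fix $w\in B(b,r)\setminus\{b\}$. Let $W$ be a small ball about $b$ on which $0<\rho(\cdot,w)<r$. The set
$$
\Gamma=\{w':(a,w)\sim(a',w')\}
$$
is finite by Step 4. By Step 1, the relatively closed sets
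$$
W_{w'}=\{z\in W:\rho(\psi z,w')=\rho(z,w)\},\qquad w'\in\Gamma,
$$
cover $W$. Hence the union of their interiors is dense in $W$. On the interior of $W_{w'}$, differentiating in $z$ gives $w'=\psi_z(w)$.

The continuous map $z\mapsto\psi_z(w)$ thus takes values in the finite set $\Gamma$, so it is constant:
$$
\psi_b(w)=\psi_z(w)\in\Gamma\qquad\text{for all }z\in W. \tag{7}
$$
The same $W$ works for all points near $w$. By (7), $d\psi_b$ sends the unit velocity at $w$ of the short geodesic from $z$ to a unit vector, for every $z\in W$. These velocities fill an open subset of $\Sigma_w$, so $d\psi_b$ is an isometry at $w$. Therefore $\psi_b$ is the required extension.

**Step 7: the global isometry.** Let $y\in O$ be pinned and $(y,z)\sim(y',z')$. Choose $v\sim v'$ by (G), then $L$ by Step 4, and then $\psi$ by Step 5.

By Step 6 with $a=y$, the germ of $\psi$ continues along every path. A local isometry on a connected set is determined by its value and differential at one point. The monodromy theorem therefore gives a local isometry $\Psi:\widetilde M\to M'$ extending $\psi$, where $p:\widetilde M\to M$ is the universal cover.

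Let $a$ be any pinned point near $y$. By Step 5, $(a,w)\sim(\psi a,\psi w)$ for $w$ near $a$. Step 6 carries this relation along the same continuation. Hence
$$
\rho(a,p(b))=\rho(\psi a,\Psi b)\qquad\text{for all }b\in\widetilde M .
$$
In particular $\Psi$ sends every lift of $a$ to $\psi a$. Pinned points are dense near $y$, so for each deck transformation $\tau$ the maps $\Psi\circ\tau$ and $\Psi$ agree on an open set, and hence everywhere.

Thus $\Psi$ descends to a local isometry $g:M\to M'$, which is a covering map. The displayed identity for $a=y$ gives $g^{-1}(y')=\{y\}$, so $g$ is an isometry. Since $dg_y=L$, it takes $(y,z)$ to $(y',z')$.

For a general $y\in O$, choose pinned points $y_m\to y$. Their partners satisfy $(y_m,z)\sim(y'_m,z')$ and $y'_m\to y'$. The corresponding isometries have a convergent subsequence by Arzelà–Ascoli. This proves (b).

For (a), Step 1 turns any equivalence between pairs of $M$ and $M'$ into one whose first point lies in $O$, and the argument above applies. $\blacksquare$

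### A.2 Proof of Lemma 2

**Landmarks.** There is $\delta>0$ such that, for all $y,y'\in M$, the inequality
$$
\rho(w,y)-\rho(w,y')\ge\tfrac12\rho(y,y') \tag{8}
$$
holds for all $w$ in some ball of radius $2\delta$.

If $\rho(y,y')\ge8\delta$, take the ball about $y'$. If $0<\rho(y,y')<8\delta$, prolong the geodesic from $y$ through $y'$ to length $\iota/2$, and take the ball about its endpoint $w_0$. The derivative of $\rho(w_0,\cdot)$ along the segment from $y$ to $y'$ is $-1$. The gradient of $\rho$ is uniformly continuous on $\{\iota/4\le\rho\le3\iota/4\}$. So for small $\delta$ the derivative of $\rho(w,\cdot)$ is at most $-\frac12$ for every $w$ in the ball.

Fix a $\delta$-dense set $w_1,\dots,w_m$. The fixed set of a nontrivial isometry is nowhere dense, so some $y_0\in O$ has trivial stabilizer. Choose $s>0$ so that the points $gy_0$ are at least $10s$ apart, and put $U=B(y_0,s)$.

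**Construction near one measure.** Fix a regular measure $\nu$. For $a=1,\dots,m$, let
$$
Z_a=\{(gy_0,gw_a):g\in G\},\qquad N_a=\bigcup_g\,gU\times B(gw_a,\delta).
$$
Since $G$ is finite, Theorem 4(b) applies with $M'=M$. It shows that no pair of $Z_a$ is equivalent to a pair outside $N_a$. By compactness there are a finite vector $\mathbf e$ of expressions and $\varepsilon>0$ such that $\mathbf e_\nu(Z_a)$ and $\mathbf e_\nu(M^2\setminus N_a)$ are at least $5\varepsilon$ apart.

Let $e_a$ be a $[0,1]$-valued Lipschitz function of $\operatorname{dist}(\mathbf e,\mathbf e_\nu(Z_a))$ that equals $1$ up to $2\varepsilon$ and $0$ from $3\varepsilon$ on. For all measures in some weak neighbourhood of $\nu$, this expression vanishes outside $N_a$ and equals $1$ on a fixed neighbourhood of $Z_a$. After shrinking the weak neighbourhood, its integral over each $gU\times M$ is at least some $\kappa>0$.

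Let $\zeta$ be Lipschitz, with $\zeta=1$ on $[0,2s]$ and $\zeta=0$ on $[8s,\infty)$. Define
$$
\chi=e_1*1,\qquad b_a=\zeta(\rho)*e_a,\qquad F^{(a)}=\frac{b_a*\rho}{\max(b_a*1,\kappa)},
$$
and put $F=(F^{(1)},\dots,F^{(m)})$. The quotient is a Lipschitz operation on the bounded range that occurs. The claims about $\chi$ are immediate.

For $j\in gU$, the function $b_a(j,\cdot)$ is the integral of $e_a$ over $gU$ in its first argument. It does not depend on $j$, it is supported in $B(gw_a,\delta)$, and its integral is at least $\kappa$. So $F^{(a)}(j,l)$ is an average of $\rho(w,l)$ over $w\in B(gw_a,\delta)$, with weights depending only on $g$ and $a$.

The points $gw_a$ are $\delta$-dense. Hence, for any $l,l'$, one of these balls lies inside the ball given by (8). This proves the second claim.

**Uniformity.** The weak limits of uniform samples lie in a weakly compact set of regular measures. Cover that set by finitely many of the neighbourhoods above. For $n\ge n_0$, the measure of every uniform sample lies in one of them. $\blacksquare$

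### A.3 Proof of Lemma 5

Since $H\le2r$, we may assume that $r$ is small. Points $z$ with $\rho(y,z)\le4r$ contribute $O(r^3)$. If $4r<\rho(y,z)\le\iota/2$, the Hessian of $\rho$ is $O(1/\rho(y,z))$ on the product of the two balls. Then $H\le Cr^2/\rho(y,z)$, and summing over dyadic annuli gives $O(r^2)$.

For the remaining $z$, we work in charts around $y$ and $z$ from a fixed finite atlas, keeping both points a fixed distance from the chart boundaries. After multiplying $r$ by a constant, we may take the balls to be Euclidean. We use two standard facts.

First, a minimizing geodesic from $y_1$ to $z_1$ of length at least $\iota/4$ has endpoint covectors $P,Q$ satisfying
$$
\rho(y_2,z_2)\le\rho(y_1,z_1)+P(y_2-y_1)+Q(z_2-z_1)+C\big(|y_2-y_1|^2+|z_2-z_1|^2\big). \tag{9}
$$
This follows from the first variation of length.

Second, let $P_0,Q_0$ belong to a minimizing geodesic from $y$ to $z$, and let $|y_1-y|\le r$ and $|z_1-z|\le r$. Smoothness of the geodesic flow gives a constant $K$ with
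$$
|P-P_0|\le K\big(|Q-Q_0|+r\big). \tag{10}
$$

**Reduction to one variable.** Put $f=\rho(y,\cdot)$ and $R=(K+2)r$. Let $N(z)$ be the least uniform error of an affine approximation $\ell$ to $f$ on $B(z,R)$.

By (9), $(\nabla\ell-Q_0)(w-z)\le2N(z)+Cr^2$ on this ball. Reflecting $w$ in $z$ gives the same bound for the absolute value. Hence
$$
f(w)-f(z)-Q_0(w-z)\ge-4N(z)-Cr^2 .
$$
On the other hand, applying (9) at $(y_1,z_1)$ and then at $(y,z)$ gives
$$
f(w)-f(z)-Q_0(w-z)\le(P-P_0)(y-y_1)+(Q-Q_0)(w-z_1)+Cr^2 .
$$
Choose $w$ at distance $(K+1)r$ from $z_1$, in the direction opposite to $Q-Q_0$. With (10), the two inequalities give
$$
r|Q-Q_0|\le4N(z)+Cr^2 .
$$
Now use (9) in both directions between $(y,z)$ and $(y_1,z_1)$, and apply (10) again. This shows that $\rho$ is within $C(N(z)+r^2)$ of an affine function on the product of the balls. Affine functions have zero mixed difference, so
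$$
H(y,z,r)\le C\big(N(z)+r^2\big).
$$

**Summation.** Let $\bar f(w)$ be the mean of $f$ over $B(w,4R)$. Let $w_0$ satisfy $\rho(y,w_0)\ge\iota/3$. By (9), for a suitable covector $Q$ the function
$$
w\mapsto f(w_0)+Q(w-w_0)+C|w-w_0|^2-f(w)
$$
is convex and nonnegative near $w_0$. Its maximum on $B(w_0,2R)$ is therefore at most four times its mean on $B(w_0,4R)$.

It follows that, for a suitable $C$, the function $J=4(f-\bar f)+CR^2$ is nonnegative on this region, and $N(z)\le J(w_0)$ whenever $|w_0-z|\le R$.

Average this over $w_0\in B(z,R)$ and sum over the remaining sample points $z$ assigned to the chart. Each $w_0$ is within $R$ of at most $CR^2n$ sample points. So
$$
\frac1n\sum_zN(z)\le C\int\zeta J,
$$
where $\zeta\ge0$ is a smooth cutoff in the chart. It is supported in $\{\rho(y,\cdot)\ge\iota/3\}$, equals $1$ on all the balls $B(z,R)$, and has bounded $C^2$ norm. Finally,
$$
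\int\zeta\,(f-\bar f)=\int f\,(\zeta-\bar\zeta)=O(R^2).
$$
Summing over the finitely many charts proves the lemma. $\blacksquare$
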